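# MINIMAX RATES FOR SOFT OFFLINE REINFORCEMENT LEARNING UNDER REALIZABILITY AND SINGLE-POLICY CONCENTRABILITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent analysis of smoothed Bellman residual minimization bounds the squared error in the soft optimal $Q$-function by $O(1/N)$, with instance-dependent constants (Anonymous, 2027). We determine what its two statistical assumptions, realizability and single-policy concentrability, guarantee uniformly. Fix the discount $\gamma$, the temperature, a concentrability bound $C>1$, a floor $p<1/2$ on the optimal action probabilities, and a sufficiently large reward bound. For classes of at most $\exp(\sqrt N)$ functions and $N$ transitions from the behavior occupancy, the minimax squared error is $(\log N)^{-\alpha+o(1)}$, where

$$\alpha=2\log\frac{1-\gamma p}{\gamma(1-p)}\Big/\log\frac{\log(\gamma p)}{\log\gamma}.$$

Time stamps raise the exponent to a second explicit value, and complete episodes raise it no further. Episodes with logged action probabilities give $\exp(-\Theta((\log N)^{1/2}))$, which becomes $\exp(-\Theta((\log N)^{2/3}))$ if coverage holds at every step. All lower bounds use two actions and two candidate functions, on instances that depend on $N$.

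## 1 INTRODUCTION

Offline reinforcement learning (RL) must choose among value functions using data collected by another policy. Two basic requirements are that the function class contain the optimal value function and that the data cover the optimal policy.

Entropy regularization makes these requirements unusually strong. The optimal policy tries every action, so data that cover it reach every reachable state. Anonymous (2027) uses this to show that a zero Bellman residual identifies $Q^*$. Adding regularity conditions, that paper states an $O(1/N)$ statistical error for its algorithm, `Off-GLADIUS`. The constant comes from a compactness argument and from the optimization landscape, and it varies with the instance.

Existing lower bounds do not say how large this constant must be. For data generated by a policy, they show that the sample size must grow with the horizon (Foster et al., 2022; Jia et al., 2024; Liu et al., 2026). At fixed horizon and coverage, they still allow a polynomial rate in $N$. We therefore ask:

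*At a fixed discount and temperature, what rate do realizability and single-policy concentrability guarantee?*

Our contributions are the following.

- **An exact exponent.** For transitions drawn from the behavior occupancy, the minimax rate is a power of $1/\log N$. We compute the power from the discount and the floor on the softmax policy.
- **The effect of richer logs.** We give matching upper and lower bounds when the log includes time stamps, whole episodes or action probabilities, under two forms of coverage. None of the rates is polynomial.
- **The source of the loss.** The residual-to-value inequality of Anonymous (2027) holds globally for bounded functions, with an explicit constant. The slow rates therefore come from finding a function with a small residual.

Sections 2 and 3 give the setting and the residual inequality. Section 4 describes the estimator, and Section 5 states the rates. Appendix A contains the proofs, and Appendix B discusses earlier work.

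## 2 PROBLEM SETTINGS

### 2.1 Setup

**Markov decision process.** An MDP $(\mathcal S,\mathcal A,P,\nu_0,\gamma,r)$ has finitely many actions, deterministic rewards and $\gamma\in(0,1)$. We write $d_t^\pi$ for the law of $(s_t,a_t)$ under $\pi$, and $d^\pi=(1-\gamma)\sum_t\gamma^td_t^\pi$. The same symbols denote state marginals. Put $\|f\|_{2,\pi}^2=\mathbb E_{d^\pi}f^2$.

**Policy and value functions.** At temperature $\lambda>0$, define

$$V^Q(s)=\lambda\log\sum_a\exp(Q(s,a)/\lambda),\qquad \pi^Q(a|s)=\exp\big((Q(s,a)-V^Q(s))/\lambda\big).$$

The function $Q^*$ is the unique bounded fixed point of $\mathcal TQ=r+\gamma PV^Q$. Let $V^*=V^{Q^*}$ and $\pi^*=\pi^{Q^*}$. Telescoping $r+\gamma PV^*-V^*=\lambda\log\pi^*$ gives the standard formula for the loss in regularized return:

$$\operatorname{Reg}(\pi)=\frac{\lambda}{1-\gamma}\,\mathbb E_{s\sim d^\pi}\operatorname{KL}\big(\pi(\cdot|s)\,\|\,\pi^*(\cdot|s)\big).\tag{1}$$

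### 2.2 Offline data

An unknown stationary Markov policy $\pi_b$ generates $N$ independent episodes from $\nu_0$. Each episode yields one record, in one of three formats.

- A **pooled transition** is $(s_t,a_t,r_t,s_{t+1})$, where $t$ is drawn independently with probability $(1-\gamma)\gamma^t$ and is not reported. Thus $(s_t,a_t)\sim d^{\pi_b}$.
- A **stamped transition** also reports $t$.
- An **episode** reports the entire infinite trajectory.

A log **with propensities** also reports $\pi_b(a|s)$ for every recorded action. Otherwise these probabilities are not reported.

## 3 BELLMAN RESIDUALS

Let $b_Q=\mathcal TQ-Q$ and $\mathcal R_b(Q)=\|b_Q\|_{2,\pi_b}^2$. For $e=Q-Q^*$ we have $V^Q-V^*=\lambda\log\sum_a\pi^*\exp(e/\lambda)$. Monotonicity and Jensen's inequality give

$$|V^Q(s)-V^*(s)|\le\lambda\log\sum_a\pi^*(a|s)\exp(|e(s,a)|/\lambda)\le\max_a|e(s,a)|.\tag{2}$$

Lemma A.5 of Anonymous (2027) bounds the value error by $\mathcal R_b(Q)$ within distance $\frac\lambda2\log\frac1\gamma$ of $Q^*$. That restriction can be removed.

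**Proposition 3.1 (Global subregularity).** *If $d^{\pi^*}\le Cd^{\pi_b}$ and $\|Q-Q^*\|_\infty\le D$, then*

$$\|Q-Q^*\|_{2,\pi^*}^2\le\frac{C\exp(2D/\lambda)}{(1-\sqrt\gamma)^2}\,\mathcal R_b(Q).$$

The residual itself is not observed. The data supply $\mathrm{TD}_Q=r+\gamma V^Q(s')-Q(s,a)$, whose conditional mean is $b_Q(s,a)$. Our estimator uses weighted averages of this quantity.

## 4 ALGORITHM

Let $\mathcal Q$ be a finite class bounded by $B$, and let $D=2B$. For each pair $Q,Q'\in\mathcal Q$, put $e=Q-Q'$ and choose $\sigma(s)\in\arg\max_a|e(s,a)|$. A *test* consists of a step $n$ of the record and a weight

$$w=\Omega\cdot\operatorname{sgn}(e(s_n,a_n))\,\mathbf 1\{|e(s_n,a_n)|>u\},\qquad u\in\{0,D/N,\dots,D\}.$$

The permitted factors $\Omega\in[0,1]$ depend on the log.

- For pooled transitions, $\Omega=1$.
- For stamped transitions, $\Omega$ indicates that the stamp equals a given $t\le\log N$.
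- For episodes, $\Omega=1$ at any fixed step $n\le\log N$.
- For episodes with propensities, we also allow

$$\Omega=\prod_{i=t}^n\frac{\eta\,\mathbf 1\{a_i=\sigma(s_i),\ \pi_b(a_i|s_i)\ge\eta\}}{\pi_b(a_i|s_i)},\qquad 0\le t\le n\le\log N,\quad \log\tfrac1\eta\in\{1,\dots,\lceil\log N\rceil\}.\tag{3}$$

**Algorithm 1 (Threshold tournament).** Form all tests from all pairs. With $\widehat{\mathbb E}$ the average over records, return

$$\widehat Q\in\arg\min_{Q\in\mathcal Q}\ \max_{\text{tests}}\ \big|\widehat{\mathbb E}[w\,\mathrm{TD}_Q(s_n,a_n,s_{n+1})]\big|\qquad\text{and}\qquad\hat\pi=\pi^{\widehat Q}.$$

## 5 THEORETICAL ANALYSIS

Fix $\gamma\in(0,1)$, $\lambda>0$, $C>1$, $p\in(0,1/2)$ and $R\ge1+\lambda\log(1/p)$. Set $B=(R+\lambda\log(1/p))/(1-\gamma)$. Asymptotic notation refers to $N\to\infty$ with these parameters fixed.

**Assumption 5.1 (Realizability).** The given class $\mathcal Q$ contains $Q^*$, is bounded by $B$, and has at most $\exp(\sqrt N)$ members.

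**Assumption 5.2 (Single-policy concentrability).** We use one of two forms.

(a) *Discounted:* $d^{\pi^*}\le Cd^{\pi_b}$.

(b) *Stepwise:* $d_t^{\pi^*}\le Cd_t^{\pi_b}$ for all $t$.

Form (a) is the one in Anonymous (2027), and (b) implies it.

**Assumption 5.3 (Bounded rewards and softmax floor).** Everywhere, $|r|\le R$ and $\pi^*(a|s)\ge p$.

Every MDP with bounded rewards satisfies Assumption 5.3 for some admissible $p$ and $R$. The assumption implies $|\mathcal A|\le1/p$ and $\|Q^*\|_\infty\le B$.

The minimax risk is $\inf_{\widehat Q}\sup\mathbb E\|\widehat Q-Q^*\|_{2,\pi^*}^2$. The infimum is over all estimators, which need not return a member of $\mathcal Q$. The supremum is over MDPs, behavior policies and classes satisfying the assumptions. Define

$$\chi=\frac{\gamma(1-p)}{1-\gamma p},\qquad\kappa=\frac{\log(\gamma p)}{\log\gamma},\qquad\alpha_1=\frac{2\log(1/\chi)}{\log\kappa},\qquad\alpha_2=\frac{2\log(1/\chi)}{\log(2-1/\kappa)}.$$

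Since $1<2-1/\kappa<\kappa$, we have $0<\alpha_1<\alpha_2$.

**Theorem 5.4 (Minimax rates).** *Under Assumptions 5.1–5.3, the minimax risk is as follows.*

| Row | Log | Discounted coverage | Stepwise coverage |
|---|---|---|---|
| 1 | Pooled transitions | $(\log N)^{-\alpha_1+o(1)}$ | $(\log N)^{-\alpha_1+o(1)}$ |
| 2 | Stamped transitions, or episodes | $(\log N)^{-\alpha_2+o(1)}$ | $\exp(-\Theta((\log N)^{1/2}))$ |
| 3 | Stamped transitions with propensities | $(\log N)^{-\Theta(1)}$ | $\exp(-\Theta((\log N)^{1/2}))$ |
| 4 | Episodes with propensities | $\exp(-\Theta((\log N)^{1/2}))$ | $\exp(-\Theta((\log N)^{2/3}))$ |

*Algorithm 1 attains every upper bound. The lower bounds hold with finite $\mathcal S$, $|\mathcal A|=|\mathcal Q|=2$, and known $r$ and $\nu_0$. The same table holds for the minimax value of $\mathbb E\operatorname{Reg}(\hat\pi)$, with $\alpha_1$ and $\alpha_2$ replaced by $\Theta(1)$.*

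For example, $\gamma=0.99$ and $p=0.1$ give $\alpha_1\approx0.004$ and $\alpha_2\approx0.032$.

**Sketch of Proof.**

*(I) Undetected errors grow.* A candidate that passes the tests can have an error at one state only if it has a larger error at later states. Errors are bounded, so this chain must end somewhere the data rarely visit.

*(II) The softmax floor limits how fast the data thin out.* Under discounted coverage, each rarely logged action along the chain goes with an error growth of $1/\chi$. It can reduce the data mass from $x$ to about $x^\kappa$, or only to about $x^{2-1/\kappa}$ when time stamps let the tests focus on early steps. Reaching mass $1/N$ thus takes order $\log\log N$ such actions. Stepwise coverage and importance weights slow the thinning further.

*(III) These limits are attained.* We feed a chain of states through long lanes that $\pi_b$ follows and $\pi^*$ usually leaves. The resulting surplus of coverage lets $\pi_b$ take a particular action very rarely. A hidden bit then makes the logged effect of that action differ from its effect under $\pi^*$.

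**Corollary 5.5 (Limits on uniform guarantees).** *For pooled transitions, the lower bound $(\log N)^{-\alpha_1-o(1)}$ also holds:*

*(i) for the residual risk $\mathbb E\mathcal R_b(\widehat Q)$ of any estimator bounded by $B$;*

*(ii) for the value error when $\mathcal Q$ is a two-parameter affine class on the unit disc whose gradient norms lie in $[1,\sqrt2]$.*

*Proof.* Part (i) follows from Proposition 3.1. The candidates in Appendix A.3 satisfy $0\le Q_1-Q_0\le1$. For (ii), use the class $\{Q_0+\theta_1(Q_1-Q_0)+\theta_2:\|\theta\|_2\le1\}$, which contains both. □

The class in (ii) meets the derivative bounds that Anonymous (2027) imposes on $Q$, and the Jacobian bound at batch size one, with absolute constants. Those constants and $(\gamma,\lambda,C,p,R)$ therefore cannot support a rate $N^{-c}$ for any $c>0$ and any algorithm. This does not contradict a bound with instance-dependent constants, because our hard instance changes with $N$.

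## 6 CONCLUSION

With finite classes and a fixed softmax floor, realizability and single-policy concentrability suffice for uniformly consistent estimation of the soft $Q^*$. The rate is subpolynomial, and its form depends on what was logged.

We have not matched the constants inside the $\Theta(\cdot)$ entries. Algorithm 1 enumerates the class, so we make no claim of computational efficiency.

## A TECHNICAL PROOFS

Throughout, $N$ is sufficiently large and $\phi(x)=\exp(x/\lambda)-1$. Convexity gives $\phi(\gamma x)\le\gamma\phi(x)$.

### A.1 Proof of Proposition 3.1

Let $e=Q-Q^*$ and $U=\phi(|e|)$, and let $P_*$ be the state–action transition operator of $\pi^*$. Since $e=-b_Q+\gamma P(V^Q-V^*)$, inequality (2) and concavity of the logarithm give

$$|e|\le|b_Q|+\lambda\log(1+\gamma P_*U).$$

Hence $(1+U)\exp(-|b_Q|/\lambda)\le1+\gamma P_*U$, and so

$$U\le\exp(D/\lambda)|b_Q|/\lambda+\gamma P_*U.$$

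As in Anonymous (2027), Jensen's inequality and $\gamma d^{\pi^*}P_*\le d^{\pi^*}$ yield $\|\gamma P_*U\|_{2,\pi^*}\le\sqrt\gamma\|U\|_{2,\pi^*}$. Take norms, and use $|e|\le\lambda U$ and concentrability. □

### A.2 Upper bounds in Theorem 5.4

Let $\mathcal B_\eta=\{s:\min_a\pi_b(a|s)<\eta\}$.

**Lemma A.1 (Consequences of the floor).** *Let $\pi$ be any policy, possibly nonstationary.*

*(i) On states, $d_t^\pi\le p^{-t}d_t^{\pi^*}$. For $f:\mathcal S\to[0,1]$, $\mathbb E_{d^\pi}f\le2(\mathbb E_{d^{\pi^*}}f)^{1/\kappa}$.*

*(ii) Under discounted coverage, $d_t^\pi(\mathcal B_\eta)\le c\,(\gamma p)^{-t}\eta^{\kappa/(\kappa-1)}$ for a constant $c$ and all $\eta>0$.*

*(iii) Under stepwise coverage, $d_t^\pi(\mathcal B_\eta)=0$ if $\eta<p^{t+1}/C$.*

*Proof.* (i) Each action multiplies the likelihood ratio of a path by at most $1/p$. Let $x=\mathbb E_{d^{\pi^*}}f$. The case $x=0$ is immediate. Otherwise, times with $\gamma^t\le x^{1/\kappa}$ contribute at most $x^{1/\kappa}$ in total. At all other times, $p^{-t}=\gamma^{-t(\kappa-1)}\le x^{1/\kappa-1}$, so these also contribute at most $x^{1/\kappa}$.

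(ii) Apply coverage to the least likely behavior action at each state of $\mathcal B_\eta$:

$$p\,d^{\pi^*}(\mathcal B_\eta)\le C\eta\,d^{\pi_b}(\mathcal B_\eta)\le2C\eta\,d^{\pi^*}(\mathcal B_\eta)^{1/\kappa}.$$

Solve for $d^{\pi^*}(\mathcal B_\eta)$ and use $d_t^\pi\le(\gamma p)^{-t}d^{\pi^*}/(1-\gamma)$.

(iii) Likewise, $p\,d_t^{\pi^*}(\mathcal B_\eta)\le C\eta p^{-t}d_t^{\pi^*}(\mathcal B_\eta)$. This forces $d_t^{\pi^*}(\mathcal B_\eta)=0$, and (i) applies. □

Now let $e=\widehat Q-Q^*$. For $u\ge0$, define the $[0,1]$-valued functions

$$e_u=\frac{(|e|-u)_+}{D},\qquad g_u(s)=\max_ae_u(s,a),\qquad v_u=\frac{(|V^{\widehat Q}-V^*|-u)_+}{D}.$$

By (2), $v_u\le g_u$. Expectations below are over a fresh record, with $\widehat Q$ fixed.

**Lemma A.2 (Error propagation).** *With probability at least $1-1/N$, every test factor $\Omega$ of the pair $(\widehat Q,Q^*)$ and every $u\ge0$ satisfy*

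$$\mathbb E[\Omega\,e_{\gamma u}(s_n,a_n)]\le\gamma\,\mathbb E[\Omega\,v_u(s_{n+1})]+N^{-1/5}.\tag{4}$$

*Proof.* There are at most $|\mathcal Q|^2N^2$ tests, and $|w\,\mathrm{TD}_Q|\le D$. By Hoeffding's inequality, all empirical moments are within $DN^{-1/5}/3$ of their means, except with probability at most

$$2|\mathcal Q|^3N^2\exp(-N^{3/5}/18)\le1/N.$$

All population moments of $Q^*$ vanish. Hence $|\mathbb E[w\,\mathrm{TD}_{\widehat Q}]|\le\frac23DN^{-1/5}$ for every test.

If $\gamma u\ge D$, the claim is trivial. Otherwise round $\gamma u$ down to a grid point $\tilde u$. The test with threshold $\tilde u$ satisfies

$$w(\mathrm{TD}_{Q^*}-\mathrm{TD}_{\widehat Q})\ge\Omega\Big[(|e|-\tilde u)_+-\big(\gamma|V^{\widehat Q}-V^*|(s_{n+1})-\tilde u\big)_+\Big].$$

The right side is at least $D\Omega[e_{\gamma u}-\gamma v_u(s_{n+1})-1/N]$. Take expectations. □

We work on this event, since its complement adds only $O(1/N)$ to either risk.

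**Step 1 (reduction to tails).** Put $\tau=N^{-1/6}$, $M(u)=\mathbb E_{d^{\pi_b}}v_u$ and $M_t(u)=\mathbb E_{d_t^{\pi_b}}v_u$. For pooled data, $\gamma$ times the next-state law is at most $d^{\pi_b}$. So (4) gives

$$\mathbb E_{d^{\pi_b}}e_{\gamma u}\le M(u)+\tau.\tag{5}$$

For the other logs and $t\le(\log N)^{3/4}$, it gives

$$\mathbb E_{d_t^{\pi_b}}e_{\gamma u}\le M_{t+1}(u)+\tau,\tag{6}$$

after division by $(1-\gamma)\gamma^t$ in the stamped case. All times used below lie in this range.

Since $e^2\le u^2+2D^2e_{\gamma u}$, coverage implies, up to constant factors,

$$\|e\|_{2,\pi^*}^2\lesssim u^2+\tau+\begin{cases}M(u)&\text{for pooled data},\\ \gamma^T+\max_{t\le T}M_t(u)&\text{otherwise}.\end{cases}\tag{7}$$

**Step 2 (a grid of thresholds).** Fix $\bar\chi\in(\chi,1)$. Because $\gamma p+\gamma(1-p)/\chi=1$, some integer $m\ge1$ satisfies

$$\gamma p\bar\chi^{-1/m}+\gamma(1-p)/\bar\chi\le1.$$

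Define $u_i$ for $i\in\mathbb Z$ by $\phi(u_i)=\phi(D)\bar\chi^{i/m}$. Then

$$p\,\phi(\gamma u_{i-1})+(1-p)\,\phi(\gamma u_{i-m})\le\phi(u_i).$$

Let $a_b(s)$ be the most likely behavior action. Both $\pi_b$ and $\pi^*$ give it probability at least $p$. We claim that

$$v_{u_i}(s)\le e_{\gamma u_{i-1}}(s,a_b(s))+g_{\gamma u_{i-m}}(s).\tag{8}$$

Let $y$ be $D$ times the right side. Then $|e(s,a)|-y$ is at most $\gamma u_{i-1}$ at $a_b(s)$, and at most $\gamma u_{i-m}$ at every action. Since $u_{i-1}\le u_{i-m}$, the middle expression in (2) is at most $y+u_i$. This proves (8).

**Step 3 (the logarithmic rates).** For pooled data, set $\mu=\kappa$. Coverage and (5) give $\mathbb E_{d^{\pi^*}}g_{\gamma u}\le(C/p)(M(u)+\tau)$. By Lemma A.1(i),

$$\mathbb E_{d^{\pi_b}}g_{\gamma u}\lesssim(M(u)+\tau)^{1/\mu}.$$

For the other logs, set $\mu=2-1/\kappa$ and $x=M_{t+1}(u)+\tau$. By (6),

$$\mathbb E_{d_t^{\pi_b}}g_{\gamma u}\le d_t^{\pi_b}(\mathcal B_\eta)+x/\eta.$$

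With $\eta=x^{(\kappa-1)/(2\kappa-1)}$, Lemma A.1(ii) bounds this by $O((\gamma p)^{-t}x^{1/\mu})$.

Let $T=\lceil(\log\log N)^2\rceil$. For $i\le T$, put $X_i=\tau+M(u_i)$ for pooled data, and $X_i=\tau+\max_{t\le2T-i}M_t(u_i)$ otherwise. Then $X_i=\tau$ for $i\le0$. Averaging (8) gives

$$X_i\le Z\big(X_{i-1}+X_{i-m}^{1/\mu}\big),\qquad 1\le Z\le\exp(O(T)).$$

By induction, $X_i\le(2Z)^i\tau^{\mu^{-\lceil i/m\rceil}}$ for $0\le i\le T$.

Fix $\iota\in(0,1)$ and take $i=m\lfloor(1-\iota)\log\log N/\log\mu\rfloor$. Then

$$X_i\le\exp\big(O((\log\log N)^3)-(\log N)^\iota/6\big).$$

Both $X_i$ and $\gamma^T$ decay faster than every power of $1/\log N$. So (7) is

$$O(u_i^2)=O\big((\log N)^{-2(1-\iota)\log(1/\bar\chi)/\log\mu}\big).$$

Letting $\iota\downarrow0$ and $\bar\chi\downarrow\chi$ proves all the logarithmic upper bounds.

**Step 4 (stepwise coverage, rows 2 and 3).** In the remaining steps we choose $T$ anew and take $\eta=\exp(-c_1T)$, with $c_1$ a large integer constant. Then $\eta<p^{2T+1}/C$. By Lemma A.1, for all policies and all $t\le2T$, the mass $d_t^\pi(\mathcal B_\eta)$ is at most $\gamma^T$ under discounted coverage, and zero under stepwise coverage.

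Under stepwise coverage, (6) therefore gives $M_t(\gamma u)\le\eta^{-1}(M_{t+1}(u)+\tau)$. Since $M_t(D)=0$,

$$\max_{t\le T}M_t(D\gamma^T)\le T\eta^{-T}\tau=\exp(O(T^2))\,\tau.$$

Take $T=\lfloor c\sqrt{\log N}\rfloor$ with $c$ small, and apply (7).

**Step 5 (row 4).** Let $\mathbb E_{t,\sigma}$ follow $\pi_b$ before time $t$ and $\sigma$ from time $t$ onward. The factor (3) is $\eta^{n-t+1}$ times the likelihood ratio of this policy, restricted to paths whose propensities at times $t,\dots,n$ are at least $\eta$. Also $e_{\gamma u}(s,\sigma(s))\ge v_{\gamma u}(s)$. Thus (4) gives

$$\mathbb E_{t,\sigma}v_{\gamma u}(s_n)\le\mathbb E_{t,\sigma}v_u(s_{n+1})+\eta^{-(n-t+1)}\tau+\sum_{i=t}^n\mathbb P_{t,\sigma}(s_i\in\mathcal B_\eta).\tag{9}$$

Under discounted coverage, apply (9) $T$ times. For $t\le T$,

$$M_t(D\gamma^T)\le T\eta^{-T}\tau+T^2\gamma^T.$$

Again take $T=\lfloor c\sqrt{\log N}\rfloor$ in (7).

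Under stepwise coverage, the sum in (9) vanishes. Let $T=K^2$. Apply (9) $K$ times, and then return to the behavior law using $d_{t+K}^\pi\le Cp^{-(t+K)}d_{t+K}^{\pi_b}$. For $t+K\le2T$,

$$M_t(\gamma^Ku)\le\eta^{-1}M_{t+K}(u)+K\eta^{-K}\tau.$$

Iterating this $K$ times yields

$$\max_{t\le T}M_t(D\gamma^T)\le K^2\eta^{-2K}\tau=\exp(O(K^3))\,\tau.$$

With $K=\lfloor c(\log N)^{1/3}\rfloor$ and $c$ small, (7) is at most $\exp(-c'(\log N)^{2/3})$.

**Step 6 (policy loss).** We have $\lambda|\log(\hat\pi/\pi^*)|\le2Dg_0$. Equation (1) and Lemma A.1(i) then give $\operatorname{Reg}(\hat\pi)\lesssim\|e\|_{2,\pi^*}^{1/\kappa}$. A fixed positive power preserves the form of every rate. □

### A.3 Lower bounds in Theorem 5.4

We first build a common frame, and then supply three gadgets for it. Fix a small $\delta\in(0,1/8]$, on which constants may depend. Put

$$\epsilon=\gamma\delta,\qquad p'=p\exp(\epsilon/\lambda),\qquad b_0=1-\frac{1-p}{C},\qquad\kappa'=\frac{\log(\gamma p')}{\log\gamma}.$$

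Take $\delta$ small enough that $p'\exp(\epsilon/\lambda)\le1/2$ and $\rho:=p'/b_0<1$. Define $b_i=1-(1-p)\rho^i/C$ and $c_b=\prod_{i\ge0}b_i>0$.

**States and transitions.** The actions are *go* and *stop*. There are three kinds of labels.

- Two absorbing **sinks**, $\oplus$ and $\ominus$, where $\pi_b$ is uniform. To *exit* is to move to a sink.
- **Cells** $x_1,\dots,x_H$, each carrying a hidden bit $z\in\{\text{live},\text{dead}\}$. A gadget specifies their transitions and behavior policy, and all unassigned probability goes to exit. Every action at a cell exits with probability at least $\delta$. At $x_H$, every action exits with probability one.
- For each $h$, a **lane** $y_{h,0},\dots,y_{h,\ell_h-1}$. Here *go* advances surely, entering $x_h$ from the last position, and *stop* exits. We set $\pi_b(\text{go}|y_{h,i})=b_i$.

Let $\zeta=(C-1)/(C+1)$. For weights with $\sum_h\beta_h\le1$, put $\nu_0(y_{h,0})=\zeta\beta_h$, and split the remaining mass equally between the sinks.

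**Rewards.** Let $\pi_0$ choose *go* with probability $p$ on lanes and $1-p'$ at cells. Set $r=\lambda\log\pi_0$ on these labels. The sinks have rewards $\pm1-\lambda\log2$, and hence soft values $\pm1/(1-\gamma)$. Thus $|r|\le R$.

**Two worlds.** In world 0, exits split equally between the sinks. Off the sinks, its optimal function is $Q_0=r$.

Each gadget also specifies a reference law $q(z|x,a)$. On lanes the bit is trivial. Off the sinks, define $f$ and $W$ by

$$W(x)=\lambda\log\sum_a\pi_0(a|x)\exp(f(x,a)/\lambda),\qquad f(x_H,\cdot)=\epsilon,$$

$$f(x,a)=\gamma\sum_{z,x'}q(z|x,a)P(x'|x,z,a)W(x')\qquad(x\ne x_H),$$

where $x'$ ranges over non-sink labels. This system is a contraction on $[0,\epsilon]$-valued functions, so it has a unique solution. Put

$$\Delta(x,z,a)=f(x,a)-\gamma\sum_{x'}P(x'|x,z,a)W(x').$$

World 1 moves the signed probability $(1-\gamma)\Delta/(2\gamma)$ from $\ominus$ to $\oplus$. This is valid because $\Delta=0$ on lanes and $|\Delta|\le\gamma\delta$ at cells. The change adds exactly $\Delta$ to the Bellman backup. So world 1 has optimal function $Q_1=Q_0+f$, with $f=0$ on the sinks. Neither $Q_0$ nor $Q_1$ depends on the bit.

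In both worlds,

$$\pi^*(\text{go}|y_{h,i})\in[p,p'],\qquad\pi^*(\text{stop}|x_h)\in[p,1/2].\tag{10}$$

Hence Assumption 5.3 holds. The worlds differ only in which sink an exit enters, and

$$\sum_zq(z|x,a)\Delta(x,z,a)=0\qquad(x\ne x_H).\tag{11}$$

An exit from $x\ne x_H$ therefore has the same law in both worlds whenever the conditional law of the bit is $q$.

**Lemma A.3 (Two-point reduction).** *Suppose that the chosen form of coverage holds at the cells in both worlds. Suppose also that one record, with its bits erased, has laws within total variation $1/(4N)$ in the two worlds. Then both minimax risks are at least*

$$c\,\beta_1(\gamma p)^{2\ell_1}W(x_1)^2.$$

*If $\pi_b$ does not depend on the bit, this also holds with propensities.*

*Proof.* **Step 1 (coverage elsewhere).** The label $y_{h,i}$ occurs only at time $i$, with state ratio at most $\rho^i$. The ratio for *go* is at most 1, and that for *stop* is at most $\rho^i(1-p)/(1-b_i)=C$. At all times and under all policies, each sink has mass in $[(1-\zeta)/2,(1+\zeta)/2]$. Both policies are uniform there, so the ratio is at most $C$.

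**Step 2 (hiding the bit in an MDP).** For each cell $x$, draw an independent uniform bijection $\psi_x:\{\text{live},\text{dead}\}\times[S]\to[2S]$. A transition into $(x,z)$ now draws a fresh uniform $i\in[S]$ and lands in the observed state $(x,\psi_x(z,i))$.

For each fixed $\psi$, this is a finite, fully observed MDP with a stationary Markov behavior policy. Its values and occupancy ratios are unchanged. The class $\{Q_0,Q_1\}$, the rewards and $\nu_0$ depend on neither $\psi$ nor the world. The same is true of $\pi_b$ if it ignores the bit.

The number of cell visits in $N$ episodes is almost surely finite, and its law does not depend on $S$. For large $S$, all drawn indices $i$ are therefore distinct with probability at least $7/8$. Given this event and the latent episodes, the observed indices at each cell are uniformly random distinct numbers. Averaged over $\psi$, the two logs are thus within total variation $1/4+2/8=1/2$.

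**Step 3 (testing).** Along lane 1, Jensen's inequality gives $\Gamma:=f(y_{1,0},\text{go})\ge(\gamma p)^{\ell_1}W(x_1)$. At this state–action pair, the optimal values differ by $\Gamma$ and the optimal probabilities differ by at least $c\Gamma$.

For laws within total variation $1/2$, any estimate of a parameter whose two values differ by $d$ has average squared error at least $d^2/8$. This follows by integrating $(x-a)^2+(x-a-d)^2\ge d^2/2$ against the common part of the laws.

Now use $d^{\pi^*}(y_{1,0},\text{go})\ge(1-\gamma)\zeta\beta_1p$ for the value error. For the policy loss, use (1), Pinsker's inequality and $d^{\hat\pi}(y_{1,0})=(1-\gamma)\zeta\beta_1$. Some world and some $\psi$ attain at least the average risk. □

**Size of the gap.** We have $W\ge\sum_a\pi_0f$. If, averaged over $q$, *go* advances to the next cell with probability at least $1/8$, then

$$W(x_1)\ge\epsilon(\gamma/16)^H.\tag{12}$$

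Suppose instead that *go* advances and *stop* remains in the cell, each with average probability at least $1-3\delta$. With $\gamma_\delta=\gamma(1-3\delta)$,

$$W(x_h)\ge\gamma_\delta\big[(1-p')W(x_{h+1})+p'W(x_h)\big].$$

Therefore

$$W(x_1)\ge\epsilon\chi_\delta^H,\qquad\chi_\delta=\frac{\gamma_\delta(1-p')}{1-\gamma_\delta p'}\longrightarrow\chi\quad\text{as }\delta\to0.\tag{13}$$

#### A.3.1 Row 1

Fix $\mu\in(1,\kappa')$ and a large integer $\ell_0$. Set

$$\ell_h=\lceil\ell_0\mu^h\rceil,\qquad\beta_h=1/H,\qquad\eta_h=2p'^{\,\ell_{h-1}}/c_b\le1/2.$$

**Gadget I.**

- A lane enters its cell live.
- The behavior policy chooses *go* with probability $1/2$ when live, and $\eta_h$ when dead.
- From a live state, *go* enters the next cell dead with probability $1-\delta$. From a dead state, it exits.
- The action *stop* retains the cell and the bit with probability $1-\delta$.

Take $q(z|x,a)\propto d^{\pi_b}(x,z,a)$, which is the same in both worlds.

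**Step 1 (coverage).** Crossing lane $h$ contributes at most $p'^{\,\ell_h}/c_b=\eta_{h+1}/2$ to the likelihood ratio of $\pi^*$ to $\pi_b$. By (10), each later *stop* contributes at most 1. There is at most one live *go*, contributing at most 2, and at most one dead *go*, contributing at most $1/\eta_{h+1}$. Every path ending at a cell thus has ratio at most 1. This gives stepwise coverage.

**Step 2 (gap).** Up to a common factor, the discounted behavior mass of $(x_h,\text{live},\text{go})$ is at least $c_b\gamma^{\ell_h}/2$. That of $(x_h,\text{dead},\text{go})$ is at most $\gamma^{\ell_{h-1}}\eta_h/\delta$. The ratio of dead to live mass is at most

$$\frac4{c_b^2\delta}\gamma^{\kappa'\ell_{h-1}-\ell_h}\le\frac4{c_b^2\delta}\gamma^{\ell_0(\kappa'-\mu)-1}\le\delta$$

for large $\ell_0$. So (13) applies.

**Step 3 (indistinguishability).** By (11), the discounted flow from each $(x,a)$ with $x\ne x_H$ into each sink is equal in the two worlds. So is the sink occupancy that this flow produces. The pooled laws therefore agree on the event that the episode has not visited $x_H$ by the sampled time.

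No path reaches $x_H$ before time $\ell_{H-1}$, so the total variation is at most $\gamma^{\ell_{H-1}}$. This is below $1/(4N)$ for some $H=\log\log N/\log\mu+O(1)$.

Lemma A.3 now gives risk at least

$$c\chi_\delta^{2H}/H=(\log N)^{-2\log(1/\chi_\delta)/\log\mu-o(1)}.$$

Letting $\delta\to0$ and $\mu\to\kappa$ proves row 1. □

#### A.3.2 Rows 2–4

Divide the cells into consecutive blocks $1,\dots,J$ of sizes $K_j$, with $K_J=1$. Let $j(h)$ be the block of $x_h$. For $1\le\Lambda_1\le\dots\le\Lambda_J$, put

$$\eta_j=\exp(-\Lambda_j),\qquad\Pi_j=\prod_{i<j}\eta_i.$$

**Gadget II (row 2).** All blocks have size one. Set $k=1$.

- At every visit to $x_j$, the bit is redrawn independently. It is live with probability $\delta\eta_j$.
- The behavior policy chooses *go* with probability $1/2$ when live, and $\delta^2\eta_j$ when dead.
- From a live state, *go* advances with probability $1-\delta$. From a dead state, it exits.
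- For discounted coverage, *stop* revisits the cell with probability $1-\delta$. For stepwise coverage, it exits.

Let $q$ be the posterior of the fresh bit given the action. Then $q(\text{live}|x_j,\text{go})\ge1-2\delta$. So (13) applies in the discounted version and (12) in the stepwise version.

**Gadget III (rows 3 and 4).** Set $k=2$.

- A lane enters its cell with a uniform bit.
- Throughout block $j$, the behavior policy chooses *go* with probability $\eta_j$, whatever the bit.
- Before the last cell of a block, *go* advances with probability $1/2$ and retains the bit, while *stop* exits.
- At the last cell of block $j<J$, a dead state exits. From a live state, *go* enters the next cell dead with probability $(1-\eta_j)/2$, and *stop* enters it live with probability $\eta_j/2$.

Take $q$ uniform. Then (12) applies.

For both gadgets, we will choose lane lengths satisfying

$$p'^{\,\ell_h}\le c_b\delta^3\eta_{j(h)}^k/H.\tag{14}$$

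The lane weights are

$$\omega=\frac1H\min_h(\gamma p')^{\ell_h}\Pi_{j(h)}^{\delta-1},\qquad\beta_h=\omega\,\Pi_{j(h)}(\gamma p')^{-\ell_h}\le\Pi_{j(h)}^\delta/H.$$

**Step 1 (crossing probabilities).** The following bounds hold under any policy. In Gadget II, an arrival at $x_j$ produces at most $1/\delta$ visits in expectation. The probability of advancing is thus at most $\eta_j$.

In Gadget III, a path entering block $j+1$ from block $j$ can cross it only if it enters live. This has probability at most $\eta_j$.

Consequently, from block $i$, the probability of reaching block $j>i$ is at most $\Pi_j/\Pi_i$ in Gadget II, and at most $\Pi_{j-1}/\Pi_i$ in Gadget III. For both gadgets and all $j\ge i$, it is at most $\eta_j^{1-k}\Pi_j/\Pi_i$. Also,

$$\mathbb P_{\pi_b}(\text{visit }x_H)\le\sum_h\beta_h\min\{1,\Pi_{J-1}/\Pi_{j(h)}\}\le\Pi_{J-1}^\delta.\tag{15}$$

**Step 2 (coverage).** Omit the common factor $(1-\gamma)\zeta$, and let $j=j(h)$. Under $\pi^*$, lane $h'$ delivers discounted mass at most $\omega\Pi_{j(h')}$. By Step 1, the mass of $x_h$ is at most $H\omega\Pi_j/\delta$ in Gadget II, and at most $H\omega\Pi_j/\eta_j$ in Gadget III.

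Under $\pi_b$, lane $h$ alone delivers mass at least $c_b\omega\Pi_jp'^{\,-\ell_h}$. In Gadget II, the bit has the same law under both policies, and each action has behavior probability at least $\delta^2\eta_j$. In Gadget III, each pair $(z,a)$ receives at least a fraction $\eta_j/2$ of the lane's mass. By (14), every discounted ratio at a cell is at most 1.

If there are no loops and $\ell_h=\ell_1+h-1$, then $x_h$ occurs only at time $\ell_h$. In that case stepwise coverage holds too.

**Step 3 (indistinguishability).** Let $L_N=\delta^{-1}\log(8N)$, and choose the least $J$ with $\log(1/\Pi_{J-1})\ge L_N$. Then (15) is at most $1/(8N)$.

*Row 2.* In Gadget II, the current bit has law $q$ given all labels and actions so far. By (11), each label episode avoiding $x_H$ has equal probability in the two worlds. A lower bound for episodes also covers stamped transitions.

*Row 3.* Use Gadget III with all $K_j=1$. A live state sends mass $\eta_j(1-\eta_j)/2$ to each bit of the next cell, and lane entries are also balanced. So the bit is uniform given the time, label and action. By (11), the stamped laws, including records at sinks, agree on the event that $x_H$ has not been visited.

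*Row 4.* Use Gadget III with $K_j=1+\lceil L_N/\Lambda_j\rceil$ for $j<J$. We have $\Delta=0$ except at the ends of blocks. If an episode entered the current block from a lane, its bit is uniform given all labels and actions, so (11) applies.

Otherwise, reaching the end of block $j$ requires $K_j-1$ consecutive *go* actions. This has probability at most $\exp(-L_N)$. Such episodes add at most $J\exp(-L_N)\le1/(8N)$ to the total variation.

Lemma A.3 therefore applies in all three rows. Since $\beta_1\ge\omega$ and $(\gamma p')^{\ell_1}\ge\omega$, both risks are at least

$$c\,\omega^{O(1)}W(x_1)^2.\tag{16}$$

**Step 4 (parameters for discounted coverage).** Let $\ell_h$ be the least integer satisfying (14). For $\Lambda\ge1$, set

$$A=\frac{k\kappa'}{\kappa'-1},\qquad\mu=1+\frac{1-\delta}{A},\qquad\Lambda_j=\Lambda\mu^{j-1}.$$

Then

$$\ell_h\log\frac1{\gamma p'}\le A\Lambda_{j(h)}+O(\log H),\qquad(1-\delta)\log\frac1{\Pi_j}=A(\Lambda_j-\Lambda).$$

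Hence $\log(1/\omega)=O(\Lambda+\log H)$, and $J\le\log L_N/\log\mu+O(1)$.

- *Row 2.* Take $\Lambda=1$, and note that $H=J$. By (13) and (16), the risk is at least $(\log N)^{-2\log(1/\chi_\delta)/\log\mu-o(1)}$. As $\delta\to0$, we have $\mu\to2-1/\kappa$, which gives $\alpha_2$.
- *Row 3.* Take $\Lambda=1$. Then $H=O(\log\log N)$, and (12) and (16) give $(\log N)^{-O(1)}$.
- *Row 4.* Take $\Lambda=\sqrt{L_N}$. Then $H\le2J+\sum_jL_N/\Lambda_j=O(\sqrt{L_N})$, and (12) and (16) give $\exp(-O(\sqrt{\log N}))$.

**Step 5 (parameters for stepwise coverage).** Take all $\Lambda_j=\Lambda$. Let $\ell_1$ be the least integer satisfying (14), and put $\ell_h=\ell_1+h-1$. Then $J=2+\lceil L_N/\Lambda\rceil$ and $\log(1/\omega)=O(\Lambda+H)$. By (12) and (16), the risk is at least $\exp(-O(\Lambda+H))$.

- *Rows 2 and 3.* Here $H=J$. Taking $\Lambda=L_N^{1/2}$ gives $\exp(-O((\log N)^{1/2}))$.
- *Row 4.* Take $\Lambda=L_N^{2/3}$. Then $H=O((L_N/\Lambda)^2)=O(L_N^{2/3})$, which gives $\exp(-O((\log N)^{2/3}))$.

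This completes the proof of Theorem 5.4. □

## B RELATED WORKS

**Lower bounds under realizability.** Foster et al. (2022) prove hardness that grows with the number of states when the data need not come from a policy. For admissible data, their sample lower bound is at most $2^{1/(1-\gamma)}$ up to a constant. Jia et al. (2024) prove bounds exponential in the horizon for policy evaluation, including from trajectories. Liu et al. (2026) do so for unregularized control under partial coverage, even with Bellman completeness.

Some of these results impose stronger assumptions on the hard instances, so ours do not subsume them. Theorem 5.4 adds superpolynomial dependence on accuracy with the discount and coverage fixed, together with matching upper bounds.

**Upper bounds for soft values.** Uehara et al. (2023) obtain polynomial rates given a realizable Lagrange multiplier. Liu et al. (2026) obtain them with additional structure such as completeness or realizable weights. Kang and Jang (2026) prove an $O(1/N)$ excess risk under Polyak–Łojasiewicz conditions. They identify that risk with the Bellman residual when the auxiliary class realizes the conditional means. Theorem 5.4 shows that some additional assumption is necessary for any uniform polynomial rate.

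**Origins of the techniques.** Hiding latent types among many states is due to Foster et al. (2022). The resulting gap between true and aggregated dynamics is developed by Xie and Jiang (2021) and Jia et al. (2024). Information revealed only by a long run of actions appears in lower bounds for partially observed models (Hu and Wager, 2023). The importance of known propensities in large state spaces goes back to Robins and Ritov (1997).

Algorithm 1 combines pairwise tournaments (Xie and Jiang, 2021), Bellman moment tests (Zanette and Wainwright, 2022) and importance weights (Precup et al., 2000). Tests built from differences of candidates are also used by van der Laan et al. (2026). Lemma A.1 is a quantitative form of the full-support argument in Anonymous (2027).
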